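# The Price of a Global DAG in Multiply Sectioned Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents on a hypertree each hold a small Bayesian network, and neighbors agree on the variables they share. Their joint belief can always be written as a multiply sectioned Bayesian network (MSBN). Can it be written, at least approximately, as a small one?

If no hidden variables are added, it cannot. We construct two agents that share one bit, each with at most $N$ binary variables and bounded in-degree. Every Bayesian network over their variables with in-degree at most $cN/(\log N\log\log N)$ is at least one bit from their joint belief in Kullback–Leibler divergence. That is the loss incurred by disconnecting the shared bit from one agent. On every tree, the worst-case loss is exactly one bit per binary variable on each hyperlink. A one-bit loss persists when acyclicity of the union is the only MSBN condition violated. With hidden variables, an exact MSBN of polynomial size exists, provided that interface states are not rare.

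(**Keywords:** multiagent inference, Bayesian network, arc reversal, succinctness, lower bound)

## 1 Introduction

Suppose independent vendors build agents for overlapping parts of an uncertain domain. Each agent encodes its belief in a Bayesian network (BN), and the agents exchange beliefs on shared variables along a hypertree. Must their networks be pieces of one global network?

Xiang and Lesser [12, 13] derive the MSBN framework [14] from five basic commitments. Most steps of their derivation concern what coherent message passing requires. Proposition 14 of [12] is different. It passes from one directed acyclic graph (DAG) per agent to a single DAG for the whole domain, and it does so by reading arcs causally. The d-sepset condition on interfaces is then derived inside that DAG.

An agent may, however, adopt a DAG simply because it is compact. The joint belief is then still expressible as an MSBN, since complete local DAGs can express it. Can this conversion preserve size? Does it help to allow some error, or to reorder all variables freely?

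We answer these questions for binary variables, and make three contributions. First, without hidden variables, the conversion can require tables of size $2^{\Omega(N/(\log N\log\log N))}$ for two agents with $N$ variables each and one shared bit. Smaller networks do no better than a trivial truncation, whose worst-case loss we determine exactly on every tree. Second, the same size bound holds when the interface is a d-sepset and only global acyclicity fails. Third, we show how hidden variables avoid the cost when interface states are not rare.

It is known that arc reversal can enlarge a network [9], and that an exact DAG representation of an undirected dependence structure must triangulate it [6]. Such arguments count every dependence, however weak, so they give no lower bound for approximation. Our bound holds for approximation, covers all variable orders, and uses no complexity assumption.

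Section 2 defines the representations and Section 3 gives the upper bound. Section 4 contains the main construction. Sections 5 and 6 derive the lower bounds, and Section 7 treats hidden variables.

## 2 Overview of the two representations

All variables are binary. Entropy $H$ and divergence $\mathrm{KL}$ are measured in bits. Total variation distance is denoted by $\mathrm{TV}$.

A *hypertree* is a tree of subdomains $V_0,V_1,\dots$ in which the subdomains containing any one variable are connected. Root it at $V_0$. For $i>0$, let the *interface* $I_i$ be the intersection of $V_i$ with its parent, and put $K=\sum_{i>0}|I_i|$. The sets $V_0$ and $V_i\setminus I_i$ partition the variables.

An MSBN places a DAG on each subdomain. The union of the DAGs must be acyclic. Each interface must be a *d-sepset*, meaning that each of its variables has all its parents on one side. The joint probability distribution (jpd) is the product of one conditional table per variable. We do not require the union to be connected. Our lower bounds use only the fact that an MSBN is a BN.

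**Definition 1** *A* locally directed system *(LDS) consists of a hypertree and, for each $V_i$, a BN with distribution $P_i$, such that adjacent agents have the same marginal on their interface. Its jpd is*
$$P=P_0(V_0)\prod_{i>0}P_i(V_i\setminus I_i\mid I_i).$$

This is the Markov combination of the local beliefs [3]. Its marginal on $V_i$ is $P_i$, and each interface makes its two sides conditionally independent. Junction tree propagation [5] is therefore exact. An LDS thus meets the five commitments of [12]: beliefs are probabilities, messages concern shared variables, the organization is a tree, each agent uses a DAG, and the jpd agrees with every agent.

Every LDS has an exact MSBN of in-degree less than $\max_i|V_i|$: order the variables from the root outward and use complete local DAGs. The issue is whether a much smaller in-degree suffices.

## 3 On the loss that is always achievable

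The simplest conversion lets each agent discard its own tables for the variables it shares with its parent.

**Proposition 2** *Every LDS has an MSBN $Q$ on the same hypertree, using only arcs and tables of the agents, such that*
$$\mathrm{KL}(P\|Q)\le\sum_{i>0}H(I_i)\le K.$$

Proof: For each $i>0$, delete from agent $i$ the tables of the variables in $I_i$ and the arcs into them. Each variable now has parents in only one agent, so every interface is a d-sepset. Listing the agents from the root outward shows that the union is acyclic.

Let $\pi_i(v)$ be the original parents of $v$ in agent $i$. On the support of $P$,
$$\frac PQ=\prod_{i>0}\frac{\prod_{v\in I_i}P_i(v\mid\pi_i(v))}{P(I_i)}\le\prod_{i>0}\frac1{P(I_i)}.$$
Take logarithms and expectations. □

We show that, in the worst case, even tables of nearly exponential size cannot improve on this.

## 4 On a subnet that cannot be reversed

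We want two agents that each compute the same fair bit $x$ from their private variables. A global DAG would have to make their computations agree.

A parity chain alone is too easy. Given $x$, one can generate the partial sums first and recover the inputs as differences. We therefore place mixing layers below the chain. They will be hard to run backwards, and running them forwards will determine $x$ long before it can be read from a few variables.

### 4.1 Cascades

Arithmetic on variables is over GF(2). We write $|z|$ for Hamming weight and $\mathbf 1$ for the all-ones vector. Let $n$ be a large multiple of 100, and put
$$\alpha=\frac1{100},\qquad\beta=\frac\alpha{20},\qquad h=\lceil\log_2n\rceil,\qquad m=3h,\qquad d=\Big\lfloor\frac n{10\ln\ln n}\Big\rfloor.$$

A *cascade* has levels $L_0,\dots,L_m$ of $n$ variables each. Consecutive levels are joined by an $r$-regular bipartite multigraph, where $r$ is an odd constant. Let $M_i$ be the adjacency matrix modulo 2 between $L_i$ and $L_{i-1}$. The values $u_0$ on $L_0$ are independent fair bits, and
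$$u_i=M_iu_{i-1}\quad(1\le i\le m),\qquad s_j=s_{j-1}+u_{m,j}\quad(1\le j\le n),$$
where $s_0$ denotes the constant 0. The *output* is $x=s_n$. Let $W$ be the set of all variables other than $x$.

A cascade is a BN with $(m+2)n$ variables and in-degree at most $r$. Since $r$ is odd, $M_i^T\mathbf 1=\mathbf 1$. Hence $x$ is the parity of $u_0$ and is a fair bit.

Each defining equation sets a linear form to zero. We call this form a *check*, and index it by the variable it defines. A *combination* is a sum of checks. Let $y_i\in\mathrm{GF}(2)^n$ record which checks of level $i$ it uses, and let $y_{m+1}$ do the same for the chain. With $y_0=0$ and $M_{m+1}$ the identity, the coefficients of the combination are
$$y_i+M_{i+1}^Ty_{i+1}\ \text{ on }L_i,\qquad y_{m+1,j}+y_{m+1,j+1}\ \text{ on }s_j\ (j<n),\qquad y_{m+1,n}\ \text{ on }x.\tag{1}$$

The coefficients on $W$ determine every $y_i$, and do so linearly. Indeed, if they all vanish, then $y_{m+1}$ is $0$ or $\mathbf 1$, and (1) propagates that value down to $y_0=0$.

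A combination is *light* if it has at most $d$ nonzero coefficients on $W$.

**Lemma 3** *There is an odd constant $r$ such that, for all large $n$, the multigraphs can be chosen with the following properties.*

*(a) If $Y\subseteq L_i$ and $|Y|\le d$, at most $4|Y|$ vertices of $L_{i-1}$ are joined to $Y$ by more than one edge.*

*(b) Any subsets of $L_i$ and $L_{i-1}$, each of size at least $\beta n$, are joined by an edge.*

*(c) If $j+h\le l\le m$ and $0<|z|\le\alpha n$, then $|M_l\cdots M_{j+1}z|>\alpha n$.*

*(d) Every light combination has $|y_i|\le d$ for $1\le i\le m$.*

Random multigraphs have these properties, as shown in the Appendix. We fix such a cascade.

### 4.2 Open levels

Let $X$ be a set of variables, thought of as those generated so far. A combination is *within $X$* if its coefficients vanish on $W\setminus X$. A level $L_i$ is *open* if $|L_i\setminus X|\ge\alpha n$, and *settled* if $|L_i\setminus X|\le\alpha n$. At equality it is both.

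The next lemma says that light combinations can reach only a small fixed set above $h$ consecutive open levels. Its proof adapts the closure argument for expanders used in proof complexity [1].

**Lemma 4** *Let $h\le i\le m$, and suppose levels $i-h,\dots,i-1$ are open. There is a set $B_i\subseteq L_i$ with $|B_i|<\beta n$ that contains the support of $y_i$ for every light combination within $X$.*

Proof: Put $B_{i-h}=\emptyset$. We construct $B_j\subseteq L_j$ with $|B_j|<\beta n$ for $j=i-h+1,\dots,i$ in turn. Let
$$T=L_{j-1}\setminus(X\cup B_{j-1}),$$
so that $|T|\ge(\alpha-\beta)n$. Write $\Gamma(B)$ for the neighbors of $B$ in $L_{j-1}$. A *unique neighbor* of a set is a vertex joined to it by exactly one edge.

Start with $B=\emptyset$. While $|B|<\beta n$, look for a nonempty $Y\subseteq L_j\setminus B$, with $|Y|\le d$, that has fewer than $2|Y|$ unique neighbors in $T\setminus\Gamma(B)$. If there is one, add it to $B$. Otherwise stop.

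By Lemma 3(a), adding $Y$ enlarges $T\cap\Gamma(B)$ by at most $6|Y|$. At termination $|B|\le\beta n+d\le2\beta n$, and hence
$$|T\setminus\Gamma(B)|\ge(\alpha-13\beta)n\ge\beta n.$$
Lemma 3(b) now gives $|B|<\beta n$. So the process stopped because no further $Y$ exists. Set $B_j=B$.

Consider a light combination within $X$, and let $Y_j=\operatorname{supp}(y_j)\setminus B_j$. By Lemma 3(d), $|Y_j|\le d$. Thus $Y_j$ has at least $2|Y_j|$ unique neighbors in $T\setminus\Gamma(B_j)$. At each of them, $M_j^Ty_j$ equals 1. These neighbors lie outside $X$, so by (1), $y_{j-1}$ equals 1 there too. They also lie outside $B_{j-1}$. Therefore $|Y_{j-1}|\ge2|Y_j|$.

If $Y_i$ were nonempty, we would get $|y_{i-h}|\ge2^h>d$. This contradicts Lemma 3(d), or $y_0=0$ when $i=h$. □

### 4.3 Settled levels

In contrast, two settled levels force combinations that reach many checks.

**Lemma 5** *Suppose levels $j<l$ are settled.*

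*(a) Over all combinations within $X$ with coefficient 0 on $x$, the supports of $y_l$ cover at least $(1-2\alpha)n$ positions.*

*(b) If $j+h\le l<m$, some combination within $X$ has coefficient 1 on $x$ and has $y_m=\mathbf 1$.*

Proof: Put $M=M_l\cdots M_{j+1}$.

(a) Consider the vectors $e$ supported on $L_l\cap X$ for which $M^Te$ is supported on $L_j\cap X$. They form a space of dimension at least $(1-2\alpha)n$, so their supports cover at least that many positions.

Given such an $e$, take $y_l=e$, take $y_i=M_{i+1}^Ty_{i+1}$ for $j<i<l$, and set all other $y_i$ to zero. By (1), the coefficients are $e$ on $L_l$, $M^Te$ on $L_j$, and zero elsewhere.

(b) Consider the map sending $z$ to the coordinates of $z$ in $L_j\cap X$ together with those of $Mz$ in $L_l\cap X$. A vector in its kernel has $|z|\le\alpha n$ and $|Mz|\le\alpha n$, so it is zero by Lemma 3(c). The transpose of this map is therefore onto. Hence
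$$\mathbf 1=e'+M^Te$$
for some $e'$ supported on $L_j\cap X$ and some $e$ supported on $L_l\cap X$.

Take $y_i=\mathbf 1$ for $i>l$, and $y_l=\mathbf 1+e$. Take $y_i=M_{i+1}^Ty_{i+1}$ for $j<i<l$, and $y_i=0$ for $i\le j$. By (1), the coefficients are 1 on $x$, $e$ on $L_l$, $e'$ on $L_j$, and zero elsewhere. □

### 4.4 Arbitrary orders

Take two cascades $(W^1,x^1)$ and $(W^2,x^2)$, with disjoint sets $W^1,W^2$ that contain neither output. Call them *coupled* if their outputs are the same variable, or if $x^1=x^2$ follows from additional homogeneous linear equations that involve no variable of $W^1\cup W^2$.

Let $P$ be uniform on the solutions of all the equations. Given any set of variables, any other variable is either a linear function of that set or a fair bit independent of it. In the first case we say that the set *determines* the variable.

**Theorem 6** *In every ordering of the variables of a coupled pair, some variable is determined by its predecessors but by no set of fewer than $d$ of them.*

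Proof: Suppose an ordering has no such variable. For a prefix $X$ of the ordering, let $R(X)$ be the space of linear forms on $X$ that vanish on all solutions.

Appending a variable enlarges $R(X)$ exactly when the variable is determined by $X$. The dimension then grows by one, and by assumption the new generator can be chosen to have at most $d$ variables. So every $R(X)$ is spanned by forms with at most $d$ variables.

Every form in $R(X)$ is a sum of defining equations. Its coefficients on $W^g$ come only from the checks of cascade $g$, and so determine that cascade's vectors $y_i$ linearly. Lemma 4 gives the following for either cascade.

> (∗) If levels $i-h,\dots,i-1$ are open at $X$, where $h\le i\le m$, then the supports of $y_i$ over all forms in $R(X)$ cover fewer than $\beta n$ positions.

Fix one cascade. Say that a level *settles* at the first prefix at which it is settled. It is still open at that prefix, and different levels settle at different prefixes.

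Let $j$ be the first level to settle. We claim that $j<h$. Otherwise, take the first prefix at which a level below $j$ settles. That level and $j$ are both settled there, while all levels below $j$ are open. Lemma 5(a) then contradicts (∗) with $i=j$.

Next, let $l$ be the first of the levels $2h,\dots,m$ to settle, and call the prefix at which it does so *critical*. At that prefix, $j$ and $l$ are settled and all levels $2h,\dots,m$ are open. If $l=m$, Lemma 5(a) contradicts (∗) with $i=m$. Hence $j+h\le l<m$. By Lemma 5(b), some combination within the critical prefix has coefficient 1 on the output and has $y_m=\mathbf 1$.

This holds for both cascades. Let $X$ be the longer of their critical prefixes, say that of cascade 2. Add the two combinations, and cancel their outputs using $x^1=x^2$. The result belongs to $R(X)$ and has $y_m=\mathbf 1$ in cascade 2. But levels $m-h,\dots,m-1$ of that cascade are open at $X$. This contradicts (∗). □

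## 5 On the price of a global DAG

Given a large $N$, choose the largest $n$ divisible by 100 with $(m+2)n+3\le N$, and put $D=d-1$. Then
$$D=\Theta\Big(\frac N{\log N\log\log N}\Big).$$

**Theorem 7** *Let $N$ be sufficiently large. Take any tree with at least one link and any positive interface sizes, with sum $K$. There is an LDS with this tree and these interface sizes, in which every local in-degree is at most the constant $r$, and each agent has at most $N$ variables per interface variable that it holds. For every BN $Q$ over the same variables:*

*(a) if $Q$ has in-degree at most $D$, then $\mathrm{KL}(P\|Q)\ge K$;*

*(b) if $Q$ has in-degree at most $D/K$, then $\mathrm{TV}(P,Q)\ge1-2^{-K/2}$.*

Proof: Use distinct variables on distinct links. For each interface variable, give each of its two agents a fresh cascade with that variable as output. Each interface is uniform in both agents, so this is an LDS. Its jpd is a product of $K$ independent coupled pairs.

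Fix a topological order of $Q$, and write $\pi(v)$ for parents in $Q$. Apply Theorem 6 to each pair with the induced order. We obtain variables $v_1,\dots,v_K$, one from each pair, which we list in order. Each is determined by its predecessors. Each is also a fair bit given any set of its predecessors that contains at most $D$ variables of its own pair.

(a) The chain rule gives
$$\mathrm{KL}(P\|Q)\ge\sum_v\big[H_P(v\mid\pi(v))-H_P(v\mid\text{predecessors of }v)\big].$$
Every term is nonnegative, and the terms of $v_1,\dots,v_K$ equal 1.

(b) Write $Q=Q_1Q_2$, where $Q_1=\prod_kQ(v_k\mid\pi(v_k))$. Replace these $K$ tables by the rules that determine each $v_k$ from its predecessors under $P$. The result is a distribution that equals $Q_2$ on the support of $P$. So $Q_2$ sums to at most 1 on that support.

Apart from $v_K$, the variables in $Q_1$ all precede $v_K$, and at most $D$ of them belong to its pair. Averaging over $v_K$ under $P$ therefore replaces its table by $1/2$. Repeating this gives $\mathrm E_PQ_1=2^{-K}$. By Cauchy–Schwarz,
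$$1-\mathrm{TV}(P,Q)=\sum\min(P,Q)\le\sum\sqrt{PQ}\le\sqrt{\mathrm E_PQ_1}=2^{-K/2}.\qquad\square$$

By Proposition 2, the loss $K$ is attained with in-degree $r$. Raising the in-degree from $r$ to $D$ thus gains nothing, even if arcs may cross subdomain boundaries. For two agents sharing one bit, in-degree $N-1$ suffices for an exact MSBN. The threshold $D$ is therefore optimal up to a factor $O(\log N\log\log N)$.

The agents themselves have no difficulty with inference. Given observed values, local inference is Gaussian elimination, and a message reports whether each shared bit is 0, 1 or fair.

The result also has a single-agent form.

**Corollary 8** *Let $C$ be the distribution of one cascade. Every BN $Q$ over $W$ with in-degree less than $D$ satisfies*
$$\mathrm{KL}\big(C(W\mid x=0)\,\|\,Q\big)\ge1=\mathrm{KL}\big(C(W\mid x=0)\,\|\,C(W)\big).$$

Proof: The equality holds because $x$ is a fair bit determined by $W$. Let $z$ be the restriction to $W$ of a solution with $x=1$. Then $C(W\mid x=1)$ is the translate of $C(W\mid x=0)$ by $z$.

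In the two-agent system with $K=1$, generate the first cascade by its own network. Generate the second by $Q$, translated by $xz$. This adds at most the parent $x$ to each variable of $Q$, so the in-degree is at most $D$. The divergence from the jpd is $\mathrm{KL}(C(W\mid x=0)\|Q)$, and Theorem 7(a) applies. □

So after one fair bit is observed, no BN over $W$ of in-degree less than $D$ is closer to the posterior than the prior is.

Neither zero probabilities nor full tables are essential to Theorem 7(a).

*Positive tables.* Let every deterministic node err independently with probability $\eta$. Interfaces remain uniform, so we still have an LDS. For each of the finitely many DAGs, the least divergence is $\sum_vH(v\mid\pi(v))-H(P)$, which is continuous in $\eta$. Thus (a) holds with any fixed loss below $K$ once $\eta$ is small enough.

*Decision trees.* Suppose each conditional distribution of $Q$ is a decision tree [2] with at most $\varepsilon2^D$ leaves, with no bound on in-degree. Consider a leaf for $v_k$. If the variables it fixes have rank at most $D$ under $P$, then $v_k$ is fair at that leaf. Otherwise the leaf has probability at most $2^{-D}$. Hence $v_k$ contributes at least $1-\varepsilon$, and $\mathrm{KL}(P\|Q)\ge(1-\varepsilon)K$.

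## 6 On acyclicity alone

In Theorem 7, each shared variable has parents in both agents, so the d-sepset condition fails. One might suspect that this is the sole source of the cost. We now isolate the acyclicity asserted by Proposition 14 of [12].

**Theorem 9** *For all large $N$, there is a two-agent LDS with two shared bits, at most $N$ variables per agent and in-degree at most $r$, such that:*

*(a) every variable has all its parents in one agent;*

*(b) the jpd is the product of one table per variable, as in an MSBN;*

*(c) every BN $Q$ over the same variables with in-degree at most $D$ has $\mathrm{KL}(P\|Q)\ge1$ and $\mathrm{TV}(P,Q)\ge1-2^{-1/2}$.*

Proof: The agents share $a$ and $b$, and hold private cascades with outputs $x^1$ and $x^2$.

- In the first agent, $a$ is a fair root, $a'=a+x^1$ is private, and $b=a'$.
- In the second agent, $b$ is a fair root, $b'=b+x^2$ is private, and $a=b'$.

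Both agents make $(a,b)$ uniform, so this is an LDS, and (a) holds. Its jpd is the product of the two local distributions divided by $1/4$. This divisor cancels the two root tables of $a$ and $b$, which proves (b).

The jpd is uniform on the solutions of the equations. The four displayed equations sum to $x^1+x^2=0$, so the cascades are coupled. Theorem 6 and the proof of Theorem 7, with one pair, give (c). □

The union of the DAGs has the cycle $a\to a'\to b\to b'\to a$, and this is the only way in which it fails to define an MSBN. Its tables nevertheless multiply to a distribution on which message passing is exact.

## 7 On hidden variables

The lower bounds require $Q$ to use the original variables. This restriction is necessary.

**Proposition 10** *Consider an LDS with at most $N$ variables per agent and in-degree at most $r\ge2$. Suppose every interface state of positive probability has probability at least $p$. Then its jpd is exactly the marginal of an MSBN with the same interfaces, in-degree at most $r$, and $O(N^2/p)$ private hidden variables per agent.*

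Proof: Leave the root agent unchanged. In each other agent, make the interface variables roots. It suffices to generate the remaining variables from $P_i(\cdot\mid s)$, given an interface state $s$. We use rejection sampling and absorb its failure probability into one outcome.

Let $z_s$ be a most probable outcome given $s$, and let $\mu\ge2^{-N}$ be its probability. If $\mu=1$, output $z_s$. Otherwise use $\lceil2N/p\rceil$ independent hidden copies of the agent's BN. Accept a copy if its interface equals $s$ and its remaining variables differ from $z_s$. The probability $\varphi$ that no copy is accepted satisfies
$$\varphi\le e^{-2N(1-\mu)}\le\mu.$$
The last inequality follows from $e^{-N}\le\mu$ when $\mu\le1/2$, and from $\ln\mu\ge-2(1-\mu)$ when $\mu>1/2$.

If some copy is accepted, output the first such copy with probability $(1-\mu)/(1-\varphi)$. In all other cases output $z_s$. Every $z\ne z_s$ then has probability exactly $P_i(z\mid s)$, and hence so does $z_s$.

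The same copies serve all of the at most $1/p$ possible states $s$. Recognizing $s$, looking up $z_s$, comparing and selecting take $O(N^2/p)$ gates with at most two inputs, and one biased coin per state. Represent these as hidden nodes. Acyclicity and the d-sepset condition follow as in Proposition 2. □

## 8 Conclusion

The derivation of MSBNs in [12] cannot be strengthened to preserve size over the original variables once local DAGs are read as encodings of belief. Neither reordering nor approximation removes the cost. In the worst case, small MSBNs lose exactly one bit per interface variable, and requiring acyclicity alone can cost tables of nearly exponential size.

The closest earlier results concern exact structure. Evidence reversal [9], inversion of generative models [11] and fusion of DAGs [7] all add arcs in order to preserve dependences. Corollary 8 gives a network in which almost linearly many parents are needed even to improve on ignoring the evidence. We know of no earlier bound of this kind for an observation of constant probability.

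Our construction draws on coding theory. Sparse layers are used in Spielman's codes [10], and the estimates in the Appendix are in the style of Gallager [4]. Richardson and Urbanke [8] encode sparse codes by making a parity-check matrix nearly triangular. In their terms, a cascade with $x=0$ has a sparse parity-check matrix that is one row away from triangular. Corollary 8 shows that every triangular parity-check matrix for it has a row of nearly linear weight.

The bounds concern tables and decision trees. They do not cover conditional distributions given by general formulas, such as a parity of many parents. We leave open whether the factor $\log N\log\log N$ can be removed, and how few hidden variables suffice to avoid the cost.

## References

[1] M. Alekhnovich and A. Razborov. Lower bounds for polynomial calculus: non-binomial case. In *Proc. FOCS*, 2001.

[2] C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. In *Proc. UAI*, 1996.

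[3] A.P. Dawid and S.L. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics*, 21(3), 1993.

[4] R.G. Gallager. *Low-Density Parity-Check Codes.* MIT Press, 1963.

[5] F.V. Jensen, S.L. Lauritzen, and K.G. Olesen. Bayesian updating in causal probabilistic networks by local computations. *Computational Statistics Quarterly*, 4, 1990.

[6] D. Koller and N. Friedman. *Probabilistic Graphical Models.* MIT Press, 2009.

[7] J.M. Peña. Finding consensus Bayesian network structures. *J. Artificial Intelligence Research*, 42, 2011.

[8] T.J. Richardson and R.L. Urbanke. Efficient encoding of low-density parity-check codes. *IEEE Trans. Information Theory*, 47(2), 2001.

[9] R.D. Shachter. Evidence absorption and propagation through evidence reversals. In *Uncertainty in Artificial Intelligence 5*, 1990.

[10] D.A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Information Theory*, 42(6), 1996.

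[11] S. Webb et al. Faithful inversion of generative models for effective amortized inference. In *Proc. NeurIPS*, 2018.

[12] Y. Xiang and V. Lesser. Justifying multiply sectioned Bayesian networks. In *Proc. ICMAS*, 2000.

[13] Y. Xiang and V. Lesser. On the role of multiply sectioned Bayesian networks to cooperative multiagent systems. *IEEE Trans. Systems, Man, and Cybernetics, Part A*, 33(4), 2003.

[14] Y. Xiang, D. Poole, and M.P. Beddoes. Multiply sectioned Bayesian networks and junction forests for large knowledge based systems. *Computational Intelligence*, 9(2), 1993.

## Appendix: Proofs

**Proof of Lemma 3**

Take each multigraph to be the union of $r$ uniform perfect matchings, with all matchings independent. Fix a sufficiently large odd $r$ and let $n\to\infty$. We show that each property fails with probability $o(1)$. Below, $M$ denotes any $M_i$ or $M_i^T$.

[Property (a)] Fix a set of $j\le n/r^3$ vertices on either side of a multigraph, and expose its $rj$ edges one at a time. Each edge hits a previously hit vertex with conditional probability at most $rj/(n-j)\le2rj/n$. The probability that some such set has at least $4j$ repeats is at most
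$$\binom nj\binom{rj}{4j}\Big(\frac{2rj}n\Big)^{4j}\le\big[10r^8(j/n)^3\big]^j.$$
The bracket is at most $10/r$, and it is $O(n^{-3/2})$ for $j\le\sqrt n$. So the sum over $j$, both sides and all $m$ multigraphs is $o(1)$.

Since $d=o(n)$, this proves (a). It also shows that every such set has at least $(r-8)j$ unique neighbors. Hence $|Mz|\ge2|z|$ whenever $|z|\le n/r^3$.

[Property (b)] Two fixed sets of size at least $\beta n$ have no joining edge with probability at most $(1-\beta)^{r\beta n}\le e^{-r\beta^2n}$. There are at most $m4^n$ pairs, so $r>2/\beta^2$ suffices.

[Weights of images] Fix $z$ of weight $\rho n$. The vector $Mz$ is a sum of $r$ independent uniform vectors of that weight. A vector of independent Bernoulli($\rho$) bits has weight exactly $\rho n$ with probability at least $1/(n+1)$. Therefore, for every $t$,
$$\Pr(|Mz|\le t)\le(n+1)^r\Pr(\mathrm{Bin}(n,q)\le t),\qquad q=\frac{1-(1-2\rho)^r}2.\tag{2}$$

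Suppose $r^{-3}\le\rho\le\alpha$, and put $\lambda=\min(r\rho,1)$. Then $q\ge0.43\lambda$, and $2\rho\le q/20$ when $r\ge100$. The Chernoff bound gives
$$\Pr(\mathrm{Bin}(n,q)\le2\rho n)\le e^{-0.45qn}\le e^{-0.19\lambda n}.$$
There are at most $e^{n\rho\ln(e/\rho)}$ vectors of this weight, and $\rho\ln(e/\rho)\le0.06\lambda$. To see the latter, use $\rho\le\alpha$ if $r\rho\ge1$. Otherwise use $\ln(e/\rho)\le1+3\ln r\le0.06r$.

Since $\lambda\ge r^{-2}$, a union bound applies. Together with the case of small weights, it shows that with probability $1-o(1)$,
$$|Mz|\ge2|z|\qquad\text{for all }M\text{ and all }|z|\le\alpha n.\tag{3}$$

Now suppose $\rho>\alpha$. As $r$ is large and odd, $q\ge0.49$. By (2) and Hoeffding's inequality, each fixed such $z$ satisfies
$$\Pr(|Mz|\le2\alpha n)\le(n+1)^re^{-0.44n}.\tag{4}$$

[Property (c)] There are at most $e^{0.06n}$ vectors $z$ with $|z|\le\alpha n$. For each of them and each $j$, follow the images $M_{j+1}z,\ M_{j+2}M_{j+1}z,\dots$. Each image is independent of the next matrix. By (4) and a union bound, with probability $1-o(1)$ none of these sequences ever drops from weight above $\alpha n$ to weight at most $\alpha n$. By (3), each sequence with $z\ne0$ exceeds $\alpha n$ within $h$ steps. This proves (c).

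[Property (d)] Specify a coefficient vector on $W$ of weight at most $d$, and a coefficient on $x$. The number of specifications is at most
$$2(e|W|/d)^d=e^{(0.1+o(1))n}.$$
Write $w_i$ for the specified coefficients on $L_i$. Through (1), a specification defines $y_{m+1}$, and then
$$y_{i-1}=w_{i-1}+M_i^Ty_i\qquad(i=m+1,\dots,1).$$
It comes from a combination only if $y_0=0$.

For $1\le i\le m$, the vector $y_i$ is independent of $M_i$. By (4) and a union bound, with probability $1-o(1)$, every specification has $|M_i^Ty_i|>2\alpha n$ whenever $|y_i|>\alpha n$. Together with (3), this shows that $|y_i|>d$ implies
$$|y_{i-1}|\ge2\min(|y_i|,\alpha n)-d>d.$$
Iterating would give $y_0\ne0$. Hence every light combination has $|y_i|\le d$ for $1\le i\le m$. □
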